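# METHOD FOR PROVING THE DEMOCRACY OF GAUSSIAN MEASUREMENTS FROM A SINGLE MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof of the theorem of Baraniuk, Laska, Boufounos, and Davenport that an $M\times N$ Gaussian matrix with sufficiently many rows keeps the restricted isometry property of order $K$ when any $D$ rows are deleted. The constants and the probability bound are the original ones. We assume $K+D\le (N+M)/2$. This condition is automatic in the compressive setting $M\le N$ and implicit in the original proof, and it cannot simply be dropped. The argument bounds one moment of an operator norm by an explicit product and then applies Markov's inequality. It uses no covering argument, concentration inequality, or Gaussian comparison theorem.

## 1 BACKGROUND

### 1.1 Field

This paper concerns compressive sensing (CS), and in particular the guarantee that random measurements remain informative after some of them have been discarded.

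### 1.2 Brief Description of the Related Work

An analog-to-digital converter has a finite range, and a measurement outside that range can be recorded with an arbitrarily large error. One remedy is to discard such measurements. Since the discarded set depends on both the signal and the measurement matrix, one wants a guarantee that covers all sets of a given size at once.

This guarantee, called democracy, is Theorem 2 of R. Baraniuk, J. Laska, P. Boufounos, and M. Davenport, "Method and apparatus for signal reconstruction from saturated measurements," U.S. Patent 8,456,345, 2013 (the *patent*). Its full proof appears in M. Davenport, J. Laska, P. Boufounos, and R. Baraniuk, "A simple proof that random matrices are democratic," arXiv:0911.0736, 2009 (the *report*).

#### 1.2.1 Compressive Sensing

A CS system observes $y=\Phi x$, where $\Phi$ is $M\times N$ and $x$ has few nonzero entries. Recovery guarantees commonly rest on the following property, from E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

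**Definition 1.** The matrix $\Phi$ has the *restricted isometry property* (RIP) of order $K$ with constant $\eta$ if
$$
1-\eta\le\|\Phi x\|_2^2\le 1+\eta
$$
for every unit vector $x$ with at most $K$ nonzero entries. We allow $\eta\ge1$, in which case only the upper bound has content.

#### 1.2.2 Earlier Proofs of Democracy

The report first proves a concentration inequality for the augmented matrix $[I\ \Phi]$. It applies this on a finite cover of the sparse unit vectors and extends the result to all of them. It then shows that RIP matrices nearly preserve inner products, and deduces that the RIP survives projection away from a few columns. Finally, it identifies the deletion of rows with such a projection.

The simplest earlier route that we know avoids the augmentation. One repeats the argument of R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008, for each set of retained rows, and takes a union bound. This still requires three supporting results: two-sided chi-square tail bounds, a covering number bound, and the passage from the cover to the sphere.

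Concentration and covering also underlie B. Han and Z. Xu, "Robustness properties of dimensionality reduction with Gaussian random matrices," arXiv:1501.01695, 2015. They determine the optimal order of the fraction of rows that can be erased at small distortion, a question we do not pursue.

Covers can be avoided by using stronger tools. One can quote the tail bounds for extreme singular values, which rest on Gaussian comparison and concentration theorems; see Corollary 5.35 of R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010. One can also combine exponential moment bounds with the variational formula for entropy, as in N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," arXiv:2108.08198, 2021.

#### 1.2.3 Decoupling and Random Test Vectors

We borrow two devices, and prove both where they are used.

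The first replaces a centered Gaussian Gram matrix by a product of two independent Gaussian matrices. It appears in Section 3.2 of E. Levina and R. Vershynin, "Partial estimation of covariance matrices," arXiv:1008.1716, 2010, where it is followed by concentration and covering. It is also Lemma 5.2 of R. van Handel, "Structured random matrices," arXiv:1610.05200, 2016, where it is followed by Gaussian comparison.

The second estimates the norm of a matrix from its action on a random vector. See J. Dixon, "Estimating extremal eigenvalues and condition numbers of matrices," *SIAM J. Numer. Anal.*, vol. 20, 1983, and A. Sankar, D. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006. High-moment versions appear in A. Barvinok, "Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits," *Found. Comput. Math.*, vol. 2, 2002, and in S. Dartois and B. McKenna, "A moment-based approach to the injective norm of random tensors," arXiv:2603.01342, 2026.

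## 2 SUMMARY

Used together, the two devices reduce the problem to a moment that can be computed exactly. Decoupling replaces the centered Gram matrix by $2X^\top Y$, and the test vector $z$ replaces the operator norm by the length of $X^\top Yz$. That length is distributed as a product of three independent lengths of Gaussian vectors.

The resulting one-line computation, equation (4) below, replaces all three supporting results of the covering proof. It controls every direction in a subspace, and both sides of the RIP, at the same time. Markov's inequality and a count of submatrices then give the patent's theorem with its stated constants.

Our contribution is this combination, which we have not seen in earlier proofs of the RIP or of democracy. The only facts about Gaussians that it needs are rotation invariance and the moments of a chi-square variable.

## 3 DETAILED DESCRIPTION OF THE METHOD

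We first fix notation. The matrix $\Phi^\Gamma$ consists of the rows of $\Phi$ indexed by $\Gamma$, and $\Phi^\Gamma_\Omega$ consists of the columns of $\Phi^\Gamma$ indexed by $\Omega$. The operator norm is $\|\cdot\|$, and logarithms are natural. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables.

Fix an integer $k\ge1$. For a standard Gaussian vector $g\in\mathbb R^d$, write
$$
\mu_d=\mathbb E\|g\|_2^{2k}=d(d+2)\cdots(d+2k-2). \tag{1}
$$
If $B$ is a standard Gaussian matrix with $d$ rows and $u$ is a fixed vector, then $Bu$ is distributed as $\|u\|_2\,g$. Hence
$$
\mathbb E\|Bu\|_2^{2k}=\mu_d\,\|u\|_2^{2k}. \tag{2}
$$

**Lemma 1.** *Let $G$ be an $m\times n$ standard Gaussian matrix, and let $H=G^\top G-mI$. Then*
$$
\mathbb E\|H\|^{2k}\le\frac{4^k\mu_n^2\,\mu_m}{\mu_1}\le\left(\frac{4e\,(n+k)^2(m+k)}{k}\right)^{k}. \tag{3}
$$

*Proof.* Let $G'$ be an independent copy of $G$. By rotation invariance, $X=(G+G')/\sqrt2$ and $Y=(G-G')/\sqrt2$ are independent standard Gaussian matrices. Since $\mathbb E\,G'=0$ and $\mathbb E\,G'^\top G'=mI$, expanding the product gives $H=\mathbb E[\,2X^\top Y\mid G\,]$.

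Let $z\in\mathbb R^n$ be standard Gaussian and independent of $(G,G')$. If $v$ is a unit eigenvector of $H$ with eigenvalue $\pm\|H\|$, then $\|Hz\|_2\ge\|H\|\,|\langle v,z\rangle|$. Given $G$, the variable $\langle v,z\rangle$ is $\mathcal N(0,1)$. This gives the first step in
$$
\mu_1\,\mathbb E\|H\|^{2k}\;\le\;\mathbb E\|Hz\|_2^{2k}\;\le\;4^k\,\mathbb E\|X^\top Yz\|_2^{2k}\;=\;4^k\mu_n\,\mu_m\,\mu_n. \tag{4}
$$
The second step is Jensen's inequality for the average over $G'$. The third applies (2) to $X^\top$, then (2) to $Y$, and then (1) to $z$.

For the second bound in (3), use $\mu_d\le(d+k)^k$, which follows from the arithmetic–geometric mean inequality, and $\mu_1\ge k!\ge(k/e)^k$. ∎

## 4 PROOF OF VALIDITY

### 4.1 Proof that Gaussian Measurements are Democratic

We take the definition of democracy from the report.

**Definition 2.** An $M\times N$ matrix $\Phi$ is *$(\tilde M,K,\eta)$-democratic* if $\Phi^\Gamma$ has the RIP of order $K$ with constant $\eta$ whenever $|\Gamma|\ge\tilde M$.

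The following is Theorem 2 of the patent, with its implicit condition on the dimensions written out (see Section 4.3).

**Theorem 1.** *Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries. Let $1\le K<\tilde M\le M$ be integers, let $\delta\in(0,1)$, and put $D=M-\tilde M$. Assume $K+D\le(N+M)/2$, which always holds when $M\le N$. Define $C_1$ and $C_2$ by*
$$
M=C_1(K+D)\log\left(\frac{N+M}{K+D}\right),\qquad C_2=\left(\frac\delta8\right)^2-\frac{\log(42e/\delta)}{C_1}.
$$
*Then $\Phi$ is $(\tilde M,K,\delta/(1-\delta))$-democratic with probability greater than $1-3e^{-C_2M}$.*

*Proof.* Put $S=K+D$, $R=(N+M)/S\ge2$, and $a=\log(42e/\delta)>4.7$, so that
$$
C_2M=\delta^2M/64-aS\log R.
$$
We may assume $C_2>0$, since the claim is otherwise trivial. As $a\log R>3$, the integer $k=\lfloor\delta^2M/64\rfloor$ then satisfies $3S\le k\le M/64$.

Consider a set $\Lambda$ of deleted rows and a nonempty set $\Omega$ of columns with $|\Lambda|+|\Omega|\le S$, and let $\Gamma$ be the set of remaining rows. The matrix $G=\sqrt M\,\Phi^\Gamma_\Omega$ is standard Gaussian, with $m\le M$ rows and $n\le k/3$ columns. Call the pair $(\Lambda,\Omega)$ *bad* if $\|G^\top G-mI\|>\delta M$. By Markov's inequality and Lemma 1, this has probability at most
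$$
\left(\frac{4e\,(4k/3)^2\,(65M/64)}{k\,\delta^2M^2}\right)^k\le\left(\frac{65e}{576}\right)^k<e^{-k}<3e^{-\delta^2M/64}.
$$
The number of pairs is at most
$$
\sum_{j\le S}\binom{N+M}{j}\le R^S\left(1+\frac1R\right)^{N+M}\le(eR)^S\le R^{aS}.
$$
Hence, with probability greater than $1-3R^{aS}e^{-\delta^2M/64}=1-3e^{-C_2M}$, no pair is bad.

On that event, for every pair and every unit vector $x$ supported in $\Omega$,
$$
\left|\,\|\Phi^\Gamma x\|_2^2-1\right|\le\frac{\|G^\top G-mI\|}{M}+\frac{|\Lambda|}{M}\le\delta+\delta^2\le\frac{\delta}{1-\delta}, \tag{5}
$$
where we used $|\Lambda|\le k\le\delta^2M$. The pairs with $|\Lambda|\le D$ and $|\Omega|\le K$ give the theorem. ∎

### 4.2 Robustness and Stability

The patent also observes that losing more rows than planned only lowers the order of the RIP. This needs no further argument here, because (5) holds whenever $|\Lambda|+|\Omega|\le K+D$. Under the hypotheses of Theorem 1, and on the same event, $\Phi$ is
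$$
\big(\tilde M-\tilde D,\;K-\tilde D,\;\delta/(1-\delta)\big)\text{-democratic for every integer }0\le\tilde D<K.
$$

The proof also covers random signs. Let $B$ be the matrix of signs of the entries of $G$. Comparing entries shows that
$$
\mathbb E[\,G^\top G-mI\mid B\,]=\tfrac2\pi\,(B^\top B-mI).
$$
By Jensen's inequality, (3) holds for $B$ with an extra factor $(\pi/2)^{2k}$. Now replace the threshold $\delta M$ by $\pi\delta M/2$ in the proof above. With the parameters of Theorem 1, a matrix with independent uniform $\pm1/\sqrt M$ entries is therefore $(\tilde M,K,\pi\delta/2+\delta^2)$-democratic with probability greater than $1-3e^{-C_2M}$. We do not treat general sub-Gaussian entries, which the patent mentions outside its theorem.

### 4.3 The Condition on the Dimensions

The patent's statement does not display the condition $R=(N+M)/(K+D)\ge2$. Its proof, however, needs more than this. The last step in the proof of the report's Theorem 2 uses $a+\log R\le a\log R$, which forces $R>e$. Theorem 1 thus covers every case reached by the original argument.

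To see what happens in the omitted range, suppose that $R<2$, $K\le N$, and $C_2>0$. Then $M/2<S<M$, so $\log R<1/(32a)<1/150$. It follows that
$$
\tilde M=M-S+K\le(R-1)S<M/100.
$$
The $\tilde M$ entries of smallest magnitude in a column then carry at most one hundredth of its squared length. Democracy with constant $\eta$ would require $1-\eta\le(1+\eta)/100$, that is, $\eta\ge99/101$. For $\delta<0.495$, therefore, no matrix at all satisfies the conclusion, and the unrestricted statement is either vacuous or false in this range.

False instances do occur. Take $N=K=1$, $\tilde M=2$, and $\delta=1/4$. Then $S\log R=(M-1)\log\frac{M+1}{M-1}\le2$, so $1-3e^{-C_2M}\to1$ as $M\to\infty$. Yet the probability of democracy is zero for every $M>200$. Some condition on the dimensions is therefore necessary, and ours holds for every system with $M\le N$.
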